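\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ThD}{ThD}
\DeclareMathOperator{\ExThD}{ExThD}

\title{On the Size of Witnesses for Extended Threshold Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many points are needed to witness that a hypothesis class has large \emph{Extended threshold dimension}. Let $W_\alpha(k)$ be the least $m$ such that every class of dimension at least $k$ has a restriction to at most $m$ points of dimension at least $\alpha k$. We prove that $W_\alpha(k)$ is finite, and that its growth has two sharp transitions: it is $2^{\Theta(k)}$ for $0<\alpha\le 1/2$, it is $2^{\Theta(k^2)}$ for $1/2<\alpha\le 2/3$, and it is $2^{2^{\Theta(k)}}$ for $2/3<\alpha\le 1$.

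As a by-product, deciding whether the dimension is at least $k$, which is NP-hard and co-NP-hard in general (Manurangsi, 2026), takes polynomial time for every fixed $k$.
\end{abstract}

\section{Introduction}

Let $\cX$ be a finite set of \emph{points}, and let $\cH\subseteq\{0,1\}^{\cX}$ be a non-empty hypothesis class. The Threshold dimension of $\cH$ measures the longest linear order that its hypotheses can express.

\begin{definition}[Threshold Dimension]
$\ThD(\cH)$ is the maximum $d$ for which some $x_1,\dots,x_d\in\cX$ and $t_0,\dots,t_d\in\cH$ satisfy $t_i(x_j)=\bone[j\le i]$ for all $i,j$.
\end{definition}

Dmitriev et al.~\cite{DFHS26} showed that the following variant governs online learning against an adversary who may replay the learner's own earlier predictions. Write $\overline{\cH}$ for the class of conjunctions of non-empty subsets of $\cH$, and write $\cH^f=\{h\oplus f\mid h\in\cH\}$ for a \emph{shift} $f:\cX\to\{0,1\}$.

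\begin{definition}[Extended Threshold Dimension~\cite{DFHS26}]
$\ExThD(\cH)=\min_f \ThD\big(\overline{\cH^f}\big)$.
\end{definition}

Manurangsi~\cite{Man26} found a basic difference between the two dimensions. The statement $\ThD(\cH)\ge k$ has a witness on $k$ points, which places it in NP. The statement $\ExThD(\cH)\ge k$ asks for a separate witness for each of the $2^{|\cX|}$ shifts, and he proved that it is co-NP-hard. This suggests a combinatorial question: \emph{if the Extended threshold dimension is large, must this already be visible on a small part of the domain?}

\begin{definition}[Witness Size]
For $\alpha\in(0,1]$ and an integer $k\ge1$, let $W_\alpha(k)$ be the least $m$ such that every class $\cH$ with $\ExThD(\cH)\ge k$ has a restriction $\cH|_Y$ with $|Y|\le m$ and $\ExThD(\cH|_Y)\ge\alpha k$.
\end{definition}

The analogue of $W_1(k)$ is $k$ for the VC and Threshold dimensions, and at most $2^k-1$ for the Littlestone dimension. In our case even finiteness is not evident. Like the chromatic number, $\ExThD$ is a minimum over labelings of the whole domain, and a graph of large chromatic number can be locally a forest~\cite{Erd59}.

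\subsection{Our Results}

\paragraph{Witness Size.}
Our main result determines the growth of $W_\alpha$ for every $\alpha$.

\begin{theorem}\label{thm:main}
For every fixed $\alpha\in(0,1]$, as $k\to\infty$,
\[
W_\alpha(k)=
\begin{cases}
2^{\Theta(k)} & \text{if } 0<\alpha\le 1/2,\\
2^{\Theta(k^2)} & \text{if } 1/2<\alpha\le 2/3,\\
2^{2^{\Theta(k)}} & \text{if } 2/3<\alpha\le 1.
\end{cases}
\]
\end{theorem}

Thus two thirds of the dimension can always be seen on $2^{O(k^2)}$ points, whereas any larger fraction may require doubly exponentially many. The theorem uses no complexity assumption.

The upper bounds rest on one rigidity property: once duplicate points are removed, all good shifts lie within Hamming distance $2^{O(k)}$ of each other. The ratio $1/2$ then comes from rounding the average of many locally good shifts, and the ratio $2/3$ from taking the majority of three. Most of our work goes into showing that neither argument can be improved.

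\paragraph{Fixed Dimension.}
In the hardness results of \cite{Man26}, the target $k$ is part of the input. Our argument for $\alpha=1$ shows that this is necessary unless P $=$ NP.

\begin{corollary}\label{cor:xp}
Given $\cH$ as a binary matrix, one can decide whether $\ExThD(\cH)\ge k$ in time $2^{2^{O(k)}}\cdot(|\cH||\cX|)^{O(k)}$.
\end{corollary}

\paragraph{Earlier Work.}
We know of no previous bound on $W_\alpha$. Dmitriev et al.~\cite{DFHS26} prove that $\ExThD\ge\ThD/2$, but they also give classes with $\ThD=3$ and unbounded $\ExThD$, so thresholds alone cannot serve as witnesses. For a fixed shift, $\ThD(\overline{\cH^f})$ is, up to an additive one, a centered combinatorial eluder dimension. The submatrices forced by a large eluder dimension or a large class are studied in \cite{LKFS22,Han24,HS26}; our question differs in that one restriction must defeat all centers at once. The closest local-to-global result that we know is due to Alon, Jin and Sudakov~\cite{AJS24}: if a set of strings fits in no Hamming ball of radius $t$, then neither does some subset of at most $2^{t+1}$ of them. Borrowed techniques are credited where they are used.

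\section{Preliminaries}

Logarithms are in base two. For $\phi:\cX\to\{0,1\}$, let $\|\phi\|=|\phi^{-1}(1)|$. Two distinct points are \emph{twins} if every hypothesis takes the same value on both.

\subsection{Centers and Chains}

It is convenient to work with the complement $\phi=f\oplus\bone$ of a shift. We call $\phi$ a \emph{center}, and $\phi(x)$ the \emph{label} of $x$.

\begin{definition}[Chain]
A \emph{$\phi$-chain} of length $d$ in $\cH$ consists of \emph{steps} $(g_1,x_1),\dots,(g_d,x_d)\in\cH\times\cX$ and a \emph{top} $g_{d+1}\in\cH$ such that
\[
g_i(x_i)\ne\phi(x_i)\quad(i\le d),\qquad\qquad g_i(x_j)=\phi(x_j)\quad(j<i\le d+1).
\]
Let $e(\cH,\phi)$ be the maximum length of a $\phi$-chain.
\end{definition}

\begin{lemma}[{\cite[Lemma 1]{Man26}}, restated]
We have $e(\cH,\phi)=\ThD\big(\overline{\cH^{\phi\oplus\bone}}\big)$. Hence $\ExThD(\cH)=\min_\phi e(\cH,\phi)$.
\end{lemma}

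We use the following facts without comment. The points of a chain are distinct, and so are its hypotheses. Deleting steps from a chain leaves a chain. A valid sequence of $d+1$ steps without a top gives a chain of length $d$, since its last hypothesis can be the top. Deleting a point lowers $\ExThD$ by at most one. Finally, deleting one of two twins does not change $\ExThD$, since a center can be extended by giving both twins the same label.

\subsection{Rigidity of Good Centers}

Throughout, let $D=4^{k+1}$, and call a center $\psi$ \emph{sparse} if $\|\psi\|\le D$. The next lemma uses a standard halving argument from the Ramsey theory of matrices (cf.~\cite{DOOV96}).

\begin{lemma}\label{lem:rigid}
If $\cH$ has no twins and $e(\cH,\bzero)\le k$, then every $\psi$ with $e(\cH,\psi)\le k$ is sparse.
\end{lemma}

\begin{proof}
Suppose that $S_0=\psi^{-1}(1)$ has more than $2^{2k+2}$ points. For $i=1,\dots,2k+3$, choose $g_i\in\cH$ that is non-constant on $S_{i-1}$. Let $b_i$ be a most frequent value of $g_i$ on $S_{i-1}$, let $S_i=S_{i-1}\cap g_i^{-1}(b_i)$, and pick $x_i\in S_{i-1}\setminus S_i$. This is possible because $|S_{i-1}|\ge2$ and there are no twins. Some value $b$ occurs $k+2$ times among the $b_i$. In reverse order, the corresponding pairs $(g_i,x_i)$ give a chain of length $k+1$ inside $S_0$ in which all labels are $b$. It is a $\bzero$-chain or a $\psi$-chain, a contradiction.
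\end{proof}

\subsection{Probabilistic Tools}

Besides the minimax theorem, we need two classical results.

\begin{theorem}[\cite{HW87}]\label{thm:net}
Consider a set system of VC dimension at most $v\ge1$ on a finite probability space, and let $0<\eta\le 1/2$. Some set of $O\big(\frac v\eta\log\frac v\eta\big)$ elements meets every member of the system of measure greater than $\eta$.
\end{theorem}

\begin{theorem}[\cite{Bol88}; see {\cite[Section 7.3]{AS}}]\label{thm:clique}
For every fixed $\beta<2$, the probability that the random graph $G(N,1/2)$ has clique number below $\beta\log N$ is at most $\exp(-N^{2-o(1)})$.
\end{theorem}

\section{Upper Bounds}

Since $W_\alpha$ is non-decreasing in $\alpha$, it suffices to treat $\alpha\in\{1/2,2/3,1\}$.

Given a class with $\ExThD\ge k$, pass to a minimal restriction with this property. Its dimension is exactly $k$. Shifting a class does not change the dimension of any restriction, so we may assume that $\bzero$ is an optimal center. In this section, $\cH$ therefore satisfies $\ExThD(\cH)=e(\cH,\bzero)=k$. By minimality, it has no twins.

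A \emph{pattern} is the labeled set $\{(x_i,\phi(x_i))\mid i\in[k]\}$ of a $\phi$-chain of length exactly $k$, for some $\phi$. Every center agrees fully with some pattern. We say that a center \emph{$\alpha$-avoids} a pattern if it agrees with it on fewer than $\alpha k$ points.

\begin{observation}\label{obs:local}
Suppose that $\ExThD(\cH|_Y)<\alpha k$ whenever $|Y|\le m$. Then any family of at most $m/k$ patterns is $\alpha$-avoided by a single sparse center.
\end{observation}

\begin{proof}
Let $Y$ be the set of their points, and let $\psi$ be an optimal center for $\cH|_Y$. The points at which $\psi$ agrees with a pattern form a $\psi$-chain, so there are fewer than $\alpha k$ of them. By Lemma~\ref{lem:rigid} applied to $\cH|_Y$, the center $\psi$ is sparse. Extend it by zeros.
\end{proof}

\subsection{Exact Witnesses}

We use a bounded search tree, as in the Closest String algorithm of Gramm et al.~\cite{GNR03}.

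\begin{theorem}\label{thm:ub-exact}
$W_1(k)\le k(k+1)^D=2^{2^{O(k)}}$.
\end{theorem}

\begin{proof}
Build a tree of centers with root $\bzero$ and depth $D$. At each node $\phi$, fix a pattern that agrees fully with $\phi$. If $\phi$ has depth less than $D$, its $k$ children are obtained by flipping $\phi$ at one point of this pattern. The tree has at most $(k+1)^D$ nodes.

If the bound fails for $\cH$, Observation~\ref{obs:local} gives a sparse $\psi$ that disagrees somewhere with the pattern of every node. Then every internal node has a child that is strictly closer to $\psi$ in Hamming distance. Since $\|\psi\|\le D$, the center $\psi$ is itself a node. It agrees fully with the pattern of that node, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xp}]
Add the points of the input one at a time, maintaining a center with $e<k$ on the current restriction. After adding a point, extend the center arbitrarily, so that $e\le k$. Temporarily shift the class so that this center is $\bzero$, and merge twins. Now build the tree above, searching for chains of length $k$ by brute force, and stop if some node has none. By Lemma~\ref{lem:rigid} and the same distance argument, we find such a node whenever a center with $e<k$ exists. If we find none, then the current restriction, and hence the input, has dimension at least $k$.
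\end{proof}

\subsection{Approximate Witnesses}

We first combine the local centers into one distribution. The use of nets together with the minimax theorem is in the spirit of Moran and Yehudayoff~\cite{MY16}.

\begin{lemma}\label{lem:minimax}
There is an absolute constant $C$ such that the following holds for $0<\eta\le1/2$. If $\ExThD(\cH|_Y)<\alpha k$ whenever $|Y|\le (D/\eta)^C$, then there is a distribution over sparse centers under which each pattern is $\alpha$-avoided with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
For sparse $\psi$, let $B_\psi$ be the set of patterns that $\psi$ does not $\alpha$-avoid. Any $v$ patterns involve at most $kv$ points, on which the sparse centers have at most $(kv+1)^D$ restrictions. If the sets $B_\psi$ shatter these patterns, then $2^v\le(kv+1)^D$, and so $v=O(kD)$.

Fix a distribution $\nu$ over patterns. By Theorem~\ref{thm:net}, some family of $(D/\eta)^{O(1)}$ patterns meets every $B_\psi$ with $\nu(B_\psi)>\eta$. By Observation~\ref{obs:local}, some sparse $\psi$ $\alpha$-avoids this entire family. Hence $\nu(B_\psi)\le\eta$. Since $\nu$ was arbitrary, the minimax theorem gives the claim.
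\end{proof}

\begin{theorem}\label{thm:ub-half}
$W_{1/2}(k)\le2^{O(k)}$.
\end{theorem}

\begin{proof}
Let $\eta=1/(4k)$, and suppose that $\cH$ has no witness on at most $(D/\eta)^C$ points. Draw $\psi$ from the distribution of Lemma~\ref{lem:minimax}. Let $\phi(x)$ be a most likely value of $\psi(x)$, and take a pattern that agrees fully with $\phi$. The expected number of points at which $\psi$ agrees with this pattern is at least $k/2$. But it is also at most $(k-1)/2+\eta k<k/2$.
\end{proof}

For the next bound we take a majority of three centers. Majorities play a similar role in the study of promise satisfiability~\cite{AGH17}.

\begin{theorem}\label{thm:ub-twothirds}
$W_{2/3}(k)\le2^{O(k^2)}$.
\end{theorem}

\begin{proof}
Let $\eta=\frac16(25D^2)^{-k}$, and suppose that $\cH$ has no witness on at most $(D/\eta)^C=2^{O(k^2)}$ points. Draw $\psi_1,\psi_2,\psi_3$ independently from the distribution of Lemma~\ref{lem:minimax}, and let $\phi$ be their pointwise majority.

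Let $p_x=\Pr[\psi_1(x)=1]$ and $A=\{x\mid p_x\ge1/(12D)\}$. Since $\sum_xp_x\le D$, we have $|A|\le12D^2$. Moreover,
\[
\Pr[\phi(x)=1\text{ for some }x\notin A]\le3\sum_{x\notin A}p_x^2\le\frac14 .
\]
Consider the patterns whose labels outside $A$ are all $0$. Group them according to their labeled points inside $A$. There are at most $(2|A|+1)^k\le(25D^2)^k$ groups, and we fix one representative of each. Every center that vanishes outside $A$ agrees fully with some pattern, and hence also with the representative of that pattern.

With probability at least $1/2$, each of $\psi_1,\psi_2,\psi_3$ $(2/3)$-avoids every representative. So there is an outcome in which this holds and $\phi$ vanishes outside $A$. Take a representative that agrees fully with $\phi$. At each of its $k$ points, at least two of the three centers agree with it. Thus one of them agrees with it on at least $2k/3$ points, a contradiction.
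\end{proof}

\section{Lower Bounds}

Each construction in this section has two properties. \emph{Completeness} says that $\ExThD(\cH)\ge k$. \emph{Soundness} says that every small $Y$ has a center with no chain of length at least $\alpha k$ inside $Y$. For soundness it is enough to consider chains of length at most $k$, as longer ones can be truncated. Throughout, $\delta>0$ is a small constant, $s=\lceil\delta k\rceil$, and $k$ is sufficiently large in terms of all constants.

\subsection{Random Completions}

We describe a hypothesis by \emph{prescribing} some of its values and leaving the others \emph{free}, to be filled in at random. (If two descriptions produce the same function, we may use either one.) A \emph{free pair} of a chain is a pair of steps $j<i$ such that $g_i$ is free at $x_j$. A chain is \emph{tidy} if the hypothesis of each step is free at no more than $s$ earlier points. A chain with at most $s^2$ free pairs can be made tidy by deleting at most $s$ steps.

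\begin{lemma}\label{lem:fill}
Consider at most $M$ partial hypotheses on at most $M$ points, where $\log M\le\delta^2k/4$. Fill the free values with independent uniform bits. With probability $1-o(1)$, every chain of length at most $k$, for every center, has at most $s^2$ free pairs. This includes chains that also use other hypotheses on the same domain, which are regarded as having no free values.
\end{lemma}

\begin{proof}
For each step, record its point, its label, and either its partial hypothesis or the symbol ``other''. There are at most $k(4M^2)^k\le2^{\delta^2k^2/2+O(k)}$ records. A chain whose record has more than $s^2$ free pairs forces the values of more than $s^2\ge\delta^2k^2$ random bits, and both the bits and their values are determined by the record. Apply a union bound.
\end{proof}

This already gives the first lower bound.

\begin{theorem}\label{thm:lb-exp}
For every fixed $\alpha\in(0,1]$, we have $W_\alpha(k)\ge2^{\Omega(k)}$.
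\end{theorem}

\begin{proof}
Let $\delta=\alpha/8$, $t=\lfloor\delta^2k/8\rfloor$ and $r=\lceil2(k+1)/t\rceil$. Note that $r$ is bounded by a constant. The points are the edges of the $t$-dimensional hypercube, each taken with multiplicity $r$. For each vertex $v$ and each edge $x$ at $v$, there is a hypothesis $h_{v,x}$. It equals the parity of $v$ on all other edges at $v$, takes the opposite value at $x$, and is free elsewhere. Complete these hypotheses using Lemma~\ref{lem:fill}. We view a center $\phi$ as orienting each edge $x$ toward its endpoint of parity $\phi(x)$.

\paragraph{(Completeness)}
In any orientation, some vertex $v$ has at least $rt/2\ge k+1$ incoming edges $x$. The steps $(h_{v,x},x)$ give a chain of length $k$.

\paragraph{(Soundness)}
Let $|Y|\le2^{\alpha k/(2r)-1}$. A non-empty subgraph of the hypercube with minimum degree $j$ has at least $2^j$ vertices, as one sees by splitting along the direction of an edge and using induction. In the graph formed by $Y$, we can therefore repeatedly remove a vertex with at most $\alpha k/(2r)$ remaining neighbors, and orient its remaining edges toward it. All in-degrees within $Y$ are then at most $\alpha k/2$.

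Take a chain inside $Y$, make it tidy, and let $h_{v,x}$ be the hypothesis of its last step. Each earlier point is free for $h_{v,x}$, is equal to $x$, or is oriented toward $v$. The original length is thus at most $\alpha k/2+2s+2<\alpha k$.
\end{proof}

\subsection{From Networks to Hypothesis Classes}

The other two constructions encode implications of the form ``if a node is on, then so is one of its children''.

A \emph{network} is a finite directed acyclic graph in which each node has at most $\Delta$ children. Each non-source node $v$ is a set of points, partitioned into $p(v)$ \emph{lines} of $q(v)$ points each. Different nodes are disjoint. A source $u$ has no points, and we put $q(u)=0$. Let $C_u$ be the union of the children of $u$. The node $u$ \emph{owns} the following partial hypotheses:
\begin{itemize}
\item For each line $\ell\subseteq C_u$, the hypothesis $h_{u,\ell}$, which is $1$ on $\ell$ and $0$ on $C_u\setminus\ell$.
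\item For each line $\ell$ of $u$ and each $x\in\ell$, the hypothesis $h_{u,x}$, which is $1$ on $\ell\setminus\{x\}$ and $0$ on $C_u\cup\{x\}$.
\end{itemize}
In both cases, $\ell$ is the \emph{main line} of the hypothesis. We also allow a hypothesis to be prescribed $1$ on some further entire lines outside $C_u$, called its \emph{extra lines}. All other values are free. Given a center, a line is \emph{full} if all of its points have label $1$.

\begin{lemma}\label{lem:propagate}
Suppose that $\cH$ contains completions of the hypotheses owned by $u$, that $e(\cH,\phi)<k$, and that
\begin{equation}\label{eq:weight}
q(u)+\sum_{v\text{ child of }u}p(v)\ge k+1 .
\end{equation}
If $u$ is a source or has a full line, then some child of $u$ has a full line.
\end{lemma}

\begin{proof}
Otherwise, each line $\ell\subseteq C_u$ has a point $y_\ell$ with label $0$. Take all the steps $(h_{u,\ell},y_\ell)$. If $u$ is not a source, follow them with the steps $(h_{u,x},x)$ for all $x$ in one full line of $u$. By \eqref{eq:weight}, this gives a chain of length at least $k$.
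\end{proof}

The next lemma describes the chains of a center that is constant on every node. For such a center, a non-source node is \emph{on} if its label is $1$ and \emph{off} otherwise. Sources count as on.

\begin{lemma}\label{lem:structure}
Let $\phi$ be constant on every node. Suppose that, for each hypothesis, at most one of its main and extra lines is full. Consider a $\phi$-chain with at most $s^2$ free pairs whose steps use network hypotheses. After deleting $O(\Delta s)$ steps, the chain is tidy and there is a node $u$ such that:
\begin{enumerate}
\item Each step with label $0$ has the form $(h_{u',\ell},x)$ with $x\in\ell\subseteq C_u$, and these lines $\ell$ are distinct.
\item The steps with label $1$, if there are any, have the form $(h_{v,x},x)$ with $x$ in a single line $\lambda$. This line is a main or extra line of a hypothesis owned by $u$.
\end{enumerate}
\end{lemma}

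\begin{proof}
Make the chain tidy; we may assume that some step remains. Let $g$ be the hypothesis of the last step, and let $u$ be its owner. Delete the last step and the at most $s$ steps at whose points $g$ is free. If $g=h_{u,x}$, also delete the step with point $x$, if there is one. At each remaining point, $g$ is prescribed and agrees with $\phi$. So the points with label $0$ lie in $C_u$, and those with label $1$ lie in the unique full main or extra line $\lambda$ of $g$.

Consider a step $(g',x)$ with label $0$, where $x$ lies in a line $\ell$ of a child $v$ of $u$. Then $g'(x)=1$. If $g'$ is owned by a parent $u'$ of $v$, it must be $h_{u',\ell}$. In this case no earlier point lies in $\ell$, because $g'$ is $1$ on all of $\ell$. Otherwise, $g'$ has at most one prescribed zero in $v$. Since $g'$ vanishes at all earlier points in $v$, tidiness shows that $x$ is among the first $s+2$ points of the chain in $v$.

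Now consider a step $(g',x)$ with label $1$, and let $v$ be the node containing $\lambda$. Then $g'(x)=0$. Unless $g'=h_{v,x}$, the hypothesis $g'$ is either free on all of $\lambda$ or prescribed $0$ on all of $\lambda$. In both cases, $x$ is among the first $s+1$ points of the chain in $\lambda$.

It remains to delete the first $s+2$ steps in each off child of $u$, and the first $s+1$ steps in $\lambda$.
\end{proof}

\subsection{A Doubly Exponential Bound above $2/3$}

We use a binary tree of implications $x\to(y\vee z)$. Related trees appear in kernelization lower bounds for Min Ones problems~\cite{KW10}. Our tree is much too large for Lemma~\ref{lem:fill}, so its nodes will have to share their random bits.

\begin{theorem}\label{thm:lb-double}
For every fixed $\alpha\in(2/3,1]$, we have $W_\alpha(k)\ge2^{2^{\Omega(k)}}$.
\end{theorem}

\begin{proof}
Let $w=\lceil(k+1)/3\rceil$ and $T=\lfloor2^{\delta^2k/20}\rfloor$. The network has one source, whose only child is the root of a complete binary tree of depth $T$. The root has $k+1$ lines, and every other tree node has $w$ lines. The lines in leaves have $k+1$ points, and all other lines have $w$ points. Thus \eqref{eq:weight} holds at every node.

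The \emph{color} of a tree node consists of its depth and of whether it is a left or a right child. Number the lines of each node and the points of each line. The color of a line or a point is the color of its node together with its position in that node. The \emph{type} of $h_{u,\ell}$ is the color of $\ell$, and the type of $h_{u,x}$ is the color of $x$. The numbers of types and colors are at most $M=O(Tk^2)$.

The extra lines of a hypothesis are all the other lines with the color of its main line. Choose an independent uniform bit $\rho(\tau,\chi)$ for each type $\tau$ and each point color $\chi$. Use this bit for every free value of a hypothesis of type $\tau$ at a point of color $\chi$. Let $\cH$ be the resulting class.

\paragraph{(Completeness)}
If $e(\cH,\phi)<k$, then Lemma~\ref{lem:propagate} leads from the source to a leaf with a full line. Applying it once more gives a contradiction, since a leaf has no children.

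\paragraph{(Soundness)}
For a root-to-leaf path $P$, let $\phi_P$ be $1$ exactly on the nodes of $P$. We first claim that, for every $\rho$, each point color and each type occurs at most three times among the steps of a $\phi_P$-chain.

Define the \emph{template} of a type $\tau$ to be $1$ on the lines with the color of its main line, and to be given by $\rho(\tau,\cdot)$ elsewhere. Its value at a point depends only on the color of that point. A hypothesis with owner $u$ is obtained from its template by overwriting some points of the \emph{region} $u\cup C_u$ with $0$. A region has at most one point of each color. Different hypotheses of one type have different owners of equal depth, so their regions are disjoint.
\begin{itemize}
\item \emph{Colors.} At most one point of each color has label $1$. Suppose that three points of the chain have label $0$ and the same color. The hypothesis of the last one is $1$ there, so its template is $1$ on this color. It must then be overwritten at both earlier points, which is impossible.
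\item \emph{Types.} Suppose that a step $(g,x)$ is followed by two steps of the same type. At least one of these two hypotheses is not overwritten at $x$, so the template equals $\phi_P(x)$ at $x$. Hence $g$ is overwritten at $x$, and $\phi_P(x)=1$. The region of $g$ therefore meets $P$, and so its owner is on. Four steps of one type would give two different on owners of equal depth, which is impossible.
\end{itemize}

Next we choose $\rho$. Given a $\phi_P$-chain of length at most $k$, record the type, point color and label of each step. Also list the owners of its hypotheses and the parents of the nodes containing its points, and record which entries of this list are equal. The record determines the free pairs. Indeed, $g_i$ is prescribed at $x_j$ exactly when the line of $x_j$ has the color of the main line of $g_i$, or the owner of $g_i$ is the parent of the node of $x_j$. The number of records, over all $P$, is at most
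\[
k(2M^2)^k(2k)^{2k}\le 2^{\delta^2k^2/10+O(k\log k)} .
\]
By the claim, a chain with more than $s^2$ free pairs has a record that forces more than $s^2/9\ge\delta^2k^2/9$ bits of $\rho$. We may therefore fix $\rho$ so that, for every $P$, every $\phi_P$-chain of length at most $k$ has at most $s^2$ free pairs.

Now let $|Y|<2^T$. Some leaf is disjoint from $Y$; let $P$ be the path to it. Take a $\phi_P$-chain inside $Y$. At most one line of each color is full, so we can apply Lemma~\ref{lem:structure}, deleting $O(s)$ steps. The line $\lambda$ is not in a leaf, so at most $w$ steps have label $1$. If $u$ is on, it has at most one off child, and so at most $w$ steps have label $0$.

Suppose instead that $u$ is off. Then at most $2w$ steps have label $0$, and we may assume that both labels occur. At most one step with label $0$ lies on a line with the color of $\lambda$. Delete it, and consider the last remaining step.
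\begin{itemize}
\item \textbf{Case I:} Its label is $1$. Its hypothesis is $h_{v,x}$ with $v$ on, so $v\ne u$ and $C_v\cap C_u=\emptyset$. This hypothesis is therefore free at every point of the chain with label $0$. By tidiness, there are at most $s$ such points.
\item \textbf{Case II:} Its label is $0$. Its main line does not have the color of $\lambda$, so its hypothesis has no prescribed ones in $\lambda$. By tidiness, at most $s$ points have label $1$.
\end{itemize}
In all cases, the original chain has length at most $2w+O(s)=(2/3+O(\delta))k$. This is less than $\alpha k$ when $\delta$ is small enough.
\end{proof}

\subsection{A Quadratic Exponent above $1/2$}

Finally, we show that the union bound over $2^{O(k^2)}$ representatives in Theorem~\ref{thm:ub-twothirds} cannot be avoided.

\begin{theorem}\label{thm:lb-quad}
For every fixed $\alpha\in(1/2,1]$, we have $W_\alpha(k)\ge2^{\Omega(k^2)}$.
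\end{theorem}

The construction has three parts. A network forces many short lines to be full. A random graph ensures that $\Theta(k)$ of these lines combine into a chain of length about $k/2$. Each such combination then receives private points that extend its chain to length $k$. A witness will have to contain private points of $2^{\Omega(k^2)}$ combinations.

Fix a small $\eps\in(0,1/10)$. Let $a=\lceil1/\eps\rceil$ and $\delta=\eps/a$, and let $c$ be an integer that is sufficiently large in terms of $\delta$. Put
\[
t=\lceil k/(2c)\rceil+1,\qquad N=\lceil2^{(1+\eps)t/2}\rceil,\qquad n=\lfloor N^{\eps/(2a)}\rfloor .
\]
The constants hidden in $O(\cdot)$ below are absolute. Note that $as=O(\eps k)$ and $t=O(\eps k)$.

\paragraph{The Network.}
There are $N$ identical components. Each has a source whose only child is a node named $[n]$. A node named $S\subseteq[n]$ with $|S|>a$ has the $a$ children named $S\setminus\{j\}$, where $j$ ranges over the $a$ smallest elements of $S$. Nodes with $|S|=a$ are \emph{sinks}. Every name that arises consists of its $a$ smallest elements together with all larger elements of $[n]$. Hence a component has at most $n^a$ non-source nodes.

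The node $[n]$ has $k+1$ lines, and the other non-source nodes have $\lceil k/(2a)\rceil$ lines. Lines in sinks have $c$ points, and all other lines have $\lceil k/2\rceil+1$ points. There are no extra lines. Condition \eqref{eq:weight} holds at all nodes other than the sinks.

Let $\cX$ be the set of points and $U$ the set of sink lines, so that $N\le|U|\le N^{1+\eps}$. The numbers of points and of network hypotheses are at most $M=N^2$. Our choice of $c$ ensures that $\log M\le\delta^2k/10\le s/10$.

\paragraph{Three Families on $\cX$.}
All random choices below are independent.
\begin{itemize}
\item $\cH_0$ consists of uniformly random functions $r_1,\dots,r_{\lceil k/2\rceil}$.
\item $\cH_1$ consists of the hypotheses owned by non-sinks, completed as in Lemma~\ref{lem:fill}.
\item Let $G$ be a uniformly random graph on $U$. For $\ell\in U$, define $b_\ell$ to be $1$ on $\ell$ and on the sink lines adjacent to $\ell$, to be $0$ on the other sink lines, and to be uniformly random outside the sinks. For $x\in\ell$, obtain $b_{\ell,x}$ from $b_\ell$ by changing its value at $x$ to $0$. These $c$ hypotheses form the \emph{cluster} of $\ell$, and $\cH_2$ is the union of all clusters.
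\end{itemize}
A \emph{site} is either a sink line or a single point outside the sinks. Each $b_\ell$ is constant on every site. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(R1)] The conclusion of Lemma~\ref{lem:fill} holds for $\cH_1$.
\item[(R2)] Cliques of $G$ have size at most $2\log|U|$, and any $N$ vertices of $G$ contain a $t$-clique.
\item[(R3)] No $s$ of the functions $r_j$ coincide on $s$ points. No $s$ of the functions $b_\ell$ coincide on $s$ sites that are different from their $s$ lines.
\item[(R4)] No $R=\lceil\sqrt k\rceil$ of the functions $b_\ell$ coincide on $s$ sites that lie in a single node and are different from their $R$ lines.
\end{enumerate}
The first part of (R2) is the usual first moment bound. The second follows from Theorem~\ref{thm:clique} and a union bound over at most $2^{|U|}$ sets, since $t\le\frac{2}{1+\eps}\log N$. Property (R3) fails with probability at most $2M^{2s}2^{-(s-1)s}=o(1)$. A node has at most $(k+1)^2$ sites, so (R4) fails with probability at most $M^{R+1}(k+1)^{2s}2^{-(R-1)s}=o(1)$. We fix an outcome with all four properties.

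For $\sigma\in[n]^N$, let $\phi_\sigma$ be the center that is constant on nodes, and for which node $S$ of component $i$ is on exactly when $\sigma_i\in S$. An on node has at most one off child, and all children of an off node are off.

\begin{observation}\label{obs:cluster}
In a $\phi_\sigma$-chain on $\cX$, fewer than $2s$ steps use $\cH_0$. If a step from the cluster of $\ell$ is followed by two more steps from this cluster, then it has the form $(b_{\ell,x},x)$ and $\ell$ is full.
\end{observation}

\begin{proof}
Given $2s$ steps from $\cH_0$, the last $s$ hypotheses would coincide on the first $s$ points, contrary to (R3). For the second claim, $x$ is the only point at which $b_{\ell,x}$ differs from two other members of its cluster. Since $b_{\ell,x}(x)=0$, the label of $x$ is $1$.
\end{proof}

\begin{lemma}\label{lem:half}
For every $\sigma$, we have $e(\cH_0\cup\cH_1\cup\cH_2,\phi_\sigma)\le k/2+O(\eps k)$.
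\end{lemma}

\begin{proof}
Take a chain of length at most $k$, and delete its $\cH_0$-steps. We bound the two other kinds of steps separately, and then show that they cannot both be numerous.

\emph{Steps from $\cH_2$.} We claim that fewer than $4s$ clusters are used. Otherwise, consider a subchain with one step from each of $4s$ clusters. A sink line $\ell$ contains at most two of its points. Indeed, any step in $\ell$ after the first needs a hypothesis that is non-constant on $\ell$, and such a hypothesis belongs to the cluster of $\ell$. So we can choose $s$ sites met by the first $2s$ points. Among the last $2s$ clusters, at least $s$ have lines different from these sites. Their functions $b_\ell$ all agree with $\phi_\sigma$ on these sites, contrary to (R3).

Delete the last two steps of each cluster, which is fewer than $8s$ steps in total. By Observation~\ref{obs:cluster}, every remaining $\cH_2$-step is $(b_{\ell,x},x)$ with $\ell$ full. Later hypotheses are $1$ at these points, so the lines involved form a clique of $G$. By (R2), the number of these steps is at most $2c\log|U|\le k/2+O(\eps k)$.

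\emph{Steps from $\cH_1$.} By (R1), we may apply Lemma~\ref{lem:structure} to these steps, deleting $O(as)$ of them. If $u$ is on, at most $\lceil k/(2a)\rceil$ steps have label $0$ and at most $\lceil k/2\rceil+1$ have label $1$. If $u$ is off, then no main line of its hypotheses is full. In that case all steps have label $0$, and there are at most $a\lceil k/(2a)\rceil$ of them. Either way, at most $k/2+O(\eps k)$ steps remain.

Note also that $\lambda$ is not a sink line, because $\cH_1$ contains no hypotheses owned by sinks. The points of the remaining $\cH_1$-steps therefore lie in distinct sites, none of which is a full sink line. They lie in at most $a+1$ nodes.

\emph{Both kinds together.} Let $B=(a+1)s$, and suppose that at least $2B$ steps of each kind remain. Then $B$ steps of one kind all precede $B$ steps of the other.
\begin{itemize}
\item \textbf{Case I:} The $\cH_2$-steps come first. Their points have label $1$ and lie in sinks. A member of $\cH_1$ is prescribed $1$ on at most $c$ sink points. So there are at least $B(B-c)>s^2$ free pairs, contrary to (R1).
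\item \textbf{Case II:} The $\cH_1$-steps come first. Some node contains $s$ of their sites. The later steps use the clusters of at least $B/c\ge R$ full sink lines, whose functions $b_\ell$ coincide on these sites. This contradicts (R4).
\end{itemize}
Hence one kind has fewer than $2B$ remaining steps, and the original length is at most $k/2+O(\eps k)$.
\end{proof}

We now add the private points. As in \cite[Lemma 4]{Man26}, we use many copies, so that a good center must leave one of them untouched.

\begin{proof}[Proof of Theorem~\ref{thm:lb-quad}]
Let $\cK$ be the set of $t$-cliques of $G$ whose lines lie in distinct components. For each $K\in\cK$, create $k+1$ \emph{blocks}, each consisting of $\lceil k/2\rceil$ new points. Let $Z$ be the union of all blocks. The class $\cH$ on $\cX\cup Z$ contains the members of $\cH_1$, extended by $1$ on $Z$. In addition, each block $Q=\{z_1,\dots,z_{\lceil k/2\rceil}\}$ of each $K$ contributes the following hypotheses:
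\begin{itemize}
\item For $x\in\ell\in K$, the extension $b^Q_{\ell,x}$ of $b_{\ell,x}$ that is $0$ on $Q$ and $1$ on the rest of $Z$.
\item For each $j$, the extension $r_j^Q$ of $r_j$ that is $0$ on $Q\setminus\{z_j\}$ and $1$ on the rest of $Z$.
\end{itemize}

\paragraph{(Completeness)}
Suppose that $e(\cH,\phi)<k$. By Lemma~\ref{lem:propagate}, every component has a full sink line. By (R2), some $K\in\cK$ consists of full lines.

If $\phi$ vanishes on a block $Q$ of $K$, take all the steps $(r_j^Q,z_j)$, followed by all the steps $(b^Q_{\ell,x},x)$ for $x\in\ell\in K$. Since $K$ is a clique, this is a valid sequence of $\lceil k/2\rceil+ct\ge k+1$ steps. Otherwise, each of the $k+1$ blocks $Q$ of $K$ has a point $z_Q$ with label $1$. For any fixed $x\in\ell\in K$, the $k+1$ steps $(b^Q_{\ell,x},z_Q)$ are then valid. Both cases contradict $e(\cH,\phi)<k$.

\paragraph{(Soundness)}
Say that $K\in\cK$ is \emph{bad} for $\sigma$ if more than $\eps t$ of its lines are full under $\phi_\sigma$. For uniformly random $\sigma$, the lines of $K$ are full independently, each with probability $a/n$. Both $t$ and $\log n$ grow linearly in $k$. Hence, for some constant $\gamma>0$,
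\[
\Pr[K\text{ is bad}]\le2^t(a/n)^{\eps t}\le2^{-\gamma k^2}.
\]
Let $|Y|<2^{\gamma k^2}$. At most $|Y|$ cliques have a block that meets $Y$, so we can choose $\sigma$ for which none of them is bad. Extend $\phi_\sigma$ by $0$ on $Z$, and take a chain inside $Y$.

If at most $s$ of its points lie in $Z$, delete these steps and apply Lemma~\ref{lem:half}. Otherwise, note that the top vanishes at all points of the chain in $Z$. These points therefore lie in a single block $Q$, belonging to a clique $K$ that is not bad. Every hypothesis after the first step in $Q$ has a zero in $Q$, so it is contributed by $Q$. We count the steps in three groups.
\begin{itemize}
\item At most $\lceil k/2\rceil$ steps have their point in $Q$. All of them except the first use distinct hypotheses $r_j^Q$, since the $b^Q_{\ell,x}$ vanish on $Q$.
\item There are at least $s$ such functions $r_j$, and they coincide on all points before the first step in $Q$. By (R3), there are fewer than $s$ such points.
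\item The remaining steps form a chain on $\cX$ whose steps use only $\cH_0$ and the clusters of $K$. By Observation~\ref{obs:cluster}, there are at most $2s+2t+\eps ct$ of them.
\end{itemize}
Thus every chain inside $Y$ has length at most $k/2+O(\eps k)$. This is less than $\alpha k$ when $\eps$ is small enough.
\end{proof}

Theorem~\ref{thm:main} now follows from the upper bounds in Theorems~\ref{thm:ub-exact}, \ref{thm:ub-half} and~\ref{thm:ub-twothirds} and the lower bounds in Theorems~\ref{thm:lb-exp}, \ref{thm:lb-double} and~\ref{thm:lb-quad}.

\section{Conclusion and Open Questions}

We have shown that a large Extended threshold dimension is always witnessed on a number of points that does not depend on the domain, and that this number jumps at the ratios $1/2$ and $2/3$. We did not determine the constants in the exponents. For instance, Theorem~\ref{thm:ub-exact} gives $\log\log W_1(k)\le(2+o(1))k$, and we do not know whether the constant $2$ is optimal. It would also be interesting to understand the transitions when $\alpha$ approaches $1/2$ or $2/3$ as $k$ grows. Finally, our lower bounds rely on random completions. Are much smaller witnesses available for classes of bounded VC dimension?

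\end{document}
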